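# CONVERGENCE OF THE FLETCHER-REEVES ALGORITHM AND ITS HYBRIDS FOR CONTINUOUSLY DIFFERENTIABLE TAME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fletcher-Reeves algorithm, with exact linear searches and no restarts, is shown to produce a stationary accumulation point whenever its iterates are bounded and the objective is continuously differentiable and definable in an o-minimal structure. No Lipschitz condition or other modulus of continuity is imposed on the gradient. The result extends to compositions of such functions with arbitrary twice continuously differentiable ones. It also covers hybrids which multiply the Fletcher-Reeves coefficient by factors in $[-\kappa,1]$, where $\kappa<1$. An explicit convex example shows that $\kappa=1$ cannot be admitted, and answers a question of Messerli.

## I. INTRODUCTION

Messerli [1, Theorem 4] proved that if $f$ is twice continuously differentiable and the iterates of the Fletcher-Reeves algorithm [2] converge, then their limit is stationary. He deduced this from a theorem on the angles between gradients and search directions [1, Theorem 3], and asked whether second derivatives are needed there [1, Remark 3].

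The assumption that the iterates converge has long been removed. Zoutendijk [3] and Powell [4] obtained $\liminf\|g_i\|=0$ for exact searches, and Al-Baali [5] did so for strong Wolfe searches. Gilbert and Nocedal [6] admitted every coefficient whose modulus is at most that of Fletcher and Reeves; see also [7]. All these results require a Lipschitz gradient. That excludes such ordinary objectives as $\ell_p$ regression and discrete $p$-Laplace energies with $1<p<2$.

The closest results we know for rougher functions either change the algorithm or keep Messerli's assumption. Li, Ni and Zhang [8] treat continuously differentiable functions by truncating the coefficient, so that the angles stay away from a right angle, as they do in the hybrids of [1]. Bethke, Griewank and Walther [9], building on Wolfe's rescaled conjugate gradient method [10], treat semismooth functions and show that the limit of a convergent run is stationary.

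Here the algorithm is left unchanged and the iterates are only assumed bounded. The Lipschitz condition is replaced by a structural one, which holds for every continuously differentiable function defined by finitely many polynomials, real powers, exponentials, logarithms and inequalities. The main result is Theorem 2.

The classical proof cannot be used, because the angle theorem is false for these functions (Proposition 2): a single step may gain far less than the square of its initial slope. We show that such steps can predominate only if the search direction turns a great deal, and that Fletcher-Reeves directions turn too slowly. Section II contains this argument. Section III proves the curvature estimate on which it rests.

## II. ALGORITHMS: DESCRIPTION AND CONVERGENCE

**The objective functions** An o-minimal structure is a collection of subsets of the spaces $R^n$ with the following properties. It contains the semialgebraic sets; it is closed under Boolean operations, products and projections; and its subsets of $R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*. The semialgebraic sets form such a structure, and there is a larger one in which the exponential function is definable [11, 12].

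Let $\mathcal T$ be the smallest class of real functions on the spaces $R^n$ such that

(a) every $C^1$ function definable in some o-minimal structure is in $\mathcal T$;

(b) every $C^1$ function with locally Lipschitz gradient is in $\mathcal T$;

(c) if $\Phi:R^m\to R$ and $F_1,\dots,F_m:R^n\to R$ are in $\mathcal T$, then so is $\Phi(F_1,\dots,F_m)$.

For example, $\sum_j|F_j(x)|^p$ is in $\mathcal T$ for any $p>1$ and any finitely many $C^2$ functions $F_j$.

**Form of the iteration** Write $g=\nabla f$ and $g_i=g(x_i)$. The iteration stops if $g_i=0$. Otherwise a direction $p_i$ with $\langle g_i,p_i\rangle<0$ is chosen, and we put

$$u_i=p_i/\|p_i\|,\qquad \varepsilon_i=-\langle g_i,u_i\rangle,\qquad \varphi_i(t)=f(x_i+tu_i),\qquad x_{i+1}=x_i+\lambda_iu_i .$$

The steps $\lambda_i>0$ obey one of two rules.

(E) $\varphi_i'(\lambda_i)=0$, and $\varphi_i(\lambda_i)\le\varphi_i(t)$ for $0\le t\le\lambda_i$. In this case we put $\sigma=0$ and $c=1/2$.

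(W) $|\varphi_i'(\lambda_i)|\le\sigma\varepsilon_i$ and $\varphi_i(\lambda_i)\le\varphi_i(0)-c\,\varepsilon_i\lambda_i$, where $0<c<\sigma<1/2$ are fixed.

Rule (E) is our main concern. It includes both the global minimization along the ray used in [1] and the choice of the first stationary point. Rule (W) is the strong Wolfe search, which the same proof covers.

Under either rule there is a first $t_i\in(0,\lambda_i)$ with $\varphi_i'(t_i)=-\varepsilon_i/2$, and

$$f(x_i)-f(x_{i+1})\ge c\,\varepsilon_it_i. \tag{1}$$

For (E) this holds because $\varphi_i'\le-\varepsilon_i/2$ on $[0,t_i]$; for (W), because $t_i<\lambda_i$. The *turning* of the directions up to step $N$ is

$$T_N=\sum_{i=1}^N\|u_i-u_{i-1}\|.$$

**Algorithm $FR(\kappa)$** Fix $\kappa\in[0,1)$. Take $p_0=-g_0$ and, for $i\ge1$,

$$p_i=-g_i+\tau_i\frac{\|g_i\|^2}{\|g_{i-1}\|^2}\,p_{i-1}, \tag{2}$$

where $\tau_i$ is any number in $[-\kappa,1]$.

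The choice $\tau_i\equiv1$ is the Fletcher-Reeves algorithm. Choices $\tau_i\in\{0,1\}$ give all restarting rules, and hence include the hybrids $A_3(\beta)$, $0\le\beta\le1$, of [1].

**Proposition 1** *The directions of $FR(\kappa)$ satisfy $\langle g_i,p_i\rangle<0$. Put $\rho=1-2\sigma$. If $0<\delta\le\|g_i\|\le G$ for $0\le i\le N$, then*

$$\varepsilon_i\ge\frac{\rho\,\delta}{\sqrt{3(i+1)}}\qquad(0\le i\le N), \tag{3}$$

$$T_N\le\frac{8G}{(1-\kappa)\rho^2\delta^2}\sum_{i=0}^N\varepsilon_i. \tag{4}$$

Descent and (3) are the standard estimates of [5, 6]. Inequality (4) is the additional property that we shall exploit.

**Proof:** Let $d_i=p_i/\|g_i\|^2$, $m_i=\|d_i\|$ and $r_i=-\langle g_i,d_i\rangle$. With $\tau_0=0$ and $d_{-1}=0$, (2) reads

$$d_i+g_i/\|g_i\|^2=\tau_id_{i-1}. \tag{5}$$

We have $r_0=1$. If $0<r_{i-1}\le2$, the search rule gives

$$|r_i-1|\le|\langle g_i,d_{i-1}\rangle|\le\sigma r_{i-1}\le2\sigma .$$

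Hence $\rho\le r_i\le2$ for all $i$. This proves descent, and also

$$\varepsilon_i=r_i/m_i\ge\rho/m_i,\qquad m_i\ge r_i/\|g_i\|\ge\rho/G. \tag{6}$$

Taking squared norms in (5) yields

$$m_i^2-\tau_i^2m_{i-1}^2=(2r_i-1)/\|g_i\|^2\le3/\delta^2. \tag{7}$$

Thus $m_i^2\le3(i+1)/\delta^2$, and (3) follows from (6).

Nonzero vectors satisfy $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. If $\tau_i>0$, (5) therefore gives

$$\|u_i-u_{i-1}\|\le\frac{2}{\|g_i\|m_i}\le\frac{2G}{\delta^2m_i}. \tag{8}$$

This also holds if $\tau_i=0$ and $i\ge1$, for the middle term is then 2.

It remains to bound the number $J$ of indices $i\le N$ with $\tau_i<0$. By (7), $m_i-|\tau_i|m_{i-1}\le3/(\delta^2m_i)$. Summing,

$$m_N+\sum_{i=1}^N(1-|\tau_i|)m_{i-1}\le\frac3{\delta^2}\sum_{i=0}^N\frac1{m_i}.$$

By (6), the left side is at least $J(1-\kappa)\rho/G$. Each of the $J$ indices contributes at most 2 to $T_N$. Together with (8), this gives

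$$T_N\le\Big(2+\frac{6}{(1-\kappa)\rho}\Big)\frac{G}{\delta^2}\sum_{i=0}^N\frac1{m_i},$$

and (4) follows from $1/m_i\le\varepsilon_i/\rho$. ∎

**Convergence theory** A function in $\mathcal T$ may have unbounded curvature. The next lemma says that all but a bounded part of this curvature is dominated by the curvature of a convex function with arbitrarily small slope. It is proved in Section III.

**Lemma 1** *Let $f\in\mathcal T$, let $\Omega$ be an open ball, and let $\eta>0$. There are $L\ge0$ and a convex $\eta$-Lipschitz function $W$ on $\Omega$ such that*

$$\tfrac L2\|x\|^2+W(x)\pm f(x)\quad\text{are both convex on }\Omega. \tag{9}$$

*If $f$ is definable and $g$ is locally Hölder continuous with exponent $\alpha$, one can take $L=O(\eta^{-1/\alpha})$ for $0<\eta\le1$.*

The following theorem takes the place of the angle theorem. It applies to any choice of descent directions.

**Theorem 1** *Let $f\in\mathcal T$, and let $x_0,\dots,x_{N+1}$ be generated with rule (E) or (W) and lie in an open ball $\Omega$. Suppose that, for some $\Theta\ge1$,*

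$$T_k\le\Theta\Big(1+\sum_{i=0}^k\varepsilon_i\Big)\qquad(0\le k\le N). \tag{10}$$

*Let $L$ correspond to $\eta=1/(4\Theta)$ in Lemma 1. Then, for any $a_0\ge a_1\ge\dots\ge a_N\ge0$ with $a_i\le\varepsilon_i$,*

$$\sum_{i=0}^Na_i\varepsilon_i\le3a_0+\frac{4L}{c}\Big(f(x_0)-\inf_\Omega f\Big). \tag{11}$$

**Proof:** Choose a subgradient $w_i$ of $W$ at each $x_i$; then $\|w_i\|\le\eta$. Put $\psi_i(t)=W(x_i+tu_i)$. Both $\psi_i$ and $Lt^2/2+\psi_i-\varphi_i$ are convex on an open interval containing $[0,\lambda_i]$. Therefore

$$\begin{aligned}\frac{\varepsilon_i}2=\varphi_i'(t_i)-\varphi_i'(0)&\le Lt_i+\psi_i'(t_i-)-\psi_i'(0+)\\&\le Lt_i+\psi_i'(\lambda_i-)-\psi_i'(0+)\\&\le Lt_i+\langle w_{i+1}-w_i,u_i\rangle .\end{aligned}$$

Summation by parts gives

$$\sum_{i=0}^k\langle w_{i+1}-w_i,u_i\rangle=\langle w_{k+1},u_k\rangle-\langle w_0,u_0\rangle-\sum_{i=1}^k\langle w_i,u_i-u_{i-1}\rangle\le\eta(2+T_k).$$

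By (10), the last quantity is at most $\frac34+\frac14\sum_{i\le k}\varepsilon_i$. Consequently

$$\sum_{i=0}^k(\varepsilon_i-4Lt_i)\le3\qquad(0\le k\le N).$$

Multiply by $a_k-a_{k+1}\ge0$, where $a_{N+1}=0$, and sum over $k$. The result is

$$\sum_{i=0}^N a_i\varepsilon_i\le3a_0+4L\sum_{i=0}^N a_it_i .$$

Since $a_i\le\varepsilon_i$, (1) now gives (11). ∎

**Theorem 2** *Let $f\in\mathcal T$, and let $x_0,x_1,\dots$ be an infinite bounded sequence generated by $FR(\kappa)$, $\kappa<1$, with rule (E) or (W). Then*

$$\liminf_{i\to\infty}\|g_i\|=0,$$

*so the sequence has a stationary accumulation point. Moreover:*

(i) *If $f$ is convex, then $f(x_i)\to\min f$, and every accumulation point is a minimizer.*

(ii) *If $f$ is definable and $g$ is locally Hölder continuous with exponent $\alpha$, then $\min_{i\le N}\|g_i\|=O\big((\log N)^{-\alpha/(2\alpha+2)}\big)$.*

**Proof:** Let $\Omega$ be an open ball containing the sequence, and let $G=\sup_\Omega\|g\|$. Suppose that $\|g_i\|\ge\delta>0$ for $i\le N$. By (4), condition (10) holds with

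$$\Theta=\delta^{-2}\Big(G^2+\frac{8G}{(1-\kappa)\rho^2}\Big)\ge1 .$$

Take for $a_i$ the right side of (3). Since $a_i^2\le a_i\varepsilon_i$ and $a_0\le G$, (11) gives

$$\frac{\rho^2\delta^2}{3}\log(N+2)\le3G+\frac{4L}{c}\Big(f(x_0)-\inf_\Omega f\Big). \tag{12}$$

Here $L$ depends on $\delta$ but not on $N$. Hence no $\delta>0$ can serve for every $N$. As no $g_i$ vanishes, $\liminf\|g_i\|=0$, and boundedness supplies a stationary accumulation point.

If $f$ is convex, this point is a minimizer, and (i) follows because $f(x_i)$ decreases. For (ii), take $\delta=\min_{i\le N}\|g_i\|$. Then $L=O(\delta^{-2/\alpha})$ by Lemma 1, and (12) shows that $\delta^{2+2/\alpha}\log(N+2)$ is bounded. ∎

**Remark 1** Theorem 4 of [1] is the case in which $f\in C^2$, $\tau_i\equiv1$ and the sequence converges. If the level set $\{f\le f(x_0)\}$ is bounded, the steps exist and the sequence is automatically bounded. For instance, let $f(x)=\|Ax-b\|^2+\sum_j|x_j|^p$ with $1<p<2$. This function is coercive and strictly convex, so the unrestarted algorithm converges to its minimizer from every starting point.

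**Remark 2** Theorem 1 applies beyond (2). Suppose that rule (E) is used and that each $p_i$ is a positive multiple of $-g_i+b_ip_{i-1}$ with $b_i\ge0$. Since $g_i\perp u_{i-1}$,

$$\|u_i-u_{i-1}\|^2=2-2\sqrt{1-\varepsilon_i^2/\|g_i\|^2}\le2\varepsilon_i^2/\|g_i\|^2 .$$

Thus (10) holds as long as $\|g_i\|\ge\delta$. Now let $f\in\mathcal T$, let the iterates be bounded, and suppose that

$$\langle g_i,p_i\rangle\le-\gamma_i\|g_i\|\,\|p_i\|,\qquad\sum_i\gamma_i^2=\infty, \tag{13}$$

with $\gamma_i$ positive and nonincreasing. The choice $a_i=\delta\gamma_i$ in (11) shows that $\liminf\|g_i\|=0$.

For Lipschitz gradients, the whole range $|\tau_i|\le1$ is admissible [6], and (13) alone forces the limit of a convergent sequence to be stationary [1, 3]. The next result shows that both statements fail in $\mathcal T$. Zigzagging caused by a $3/2$ power is an old device, which Wolfe [13] used for constrained gradient methods.

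**Proposition 2** *There are a convex, coercive, semialgebraic $C^1$ function on $R^2$ and factors $\tau_i\in(-1,0)$ for which the iteration (2), with global minimization along each ray, converges to a nonstationary point. Its directions satisfy (13) with $\gamma_i=(i+1)^{-1/2}$.*

**Proof:** Let $h(y)=y^2/2$ for $|y|\le1$ and $h(y)=|y|-1/2$ otherwise. Put

$$f(y,z)=h(y)+\tfrac23|z|^{3/2}.$$

Let $s_0=1$ and $s_i=i^{-1/2}$ for $i\ge1$, and define

$$x_i=\Big(2+\sum_{j\ge i}s_{j+1}(s_j^2+s_{j+1}^2),\ (-1)^is_i^2\Big),\qquad d_i=\frac{\big(-s_{i+1},\,(-1)^{i+1}\big)}{s_i+s_{i+1}}.$$

The series converges, $g_i=(1,(-1)^is_i)$, and $x_{i+1}-x_i$ is a positive multiple of $d_i$. Also $\langle g_i,d_i\rangle=-1$ and $\langle g_{i+1},d_i\rangle=0$. By convexity, $x_{i+1}$ minimizes $f$ along the ray.

Put $p_i=\|g_i\|^2d_i$, so that $p_0=-g_0$. For $i\ge1$, the plane vectors $d_i+g_i/\|g_i\|^2$ and $d_{i-1}$ are both orthogonal to $g_i$. Hence (5), and so (2), holds for some $\tau_i$. The second coordinates give

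$$\tau_i=-\frac{s_{i-1}+s_i}{s_i+s_{i+1}}\cdot\frac{1-s_is_{i+1}}{1+s_i^2}.$$

Both $s_{i-1}/s_i$ and $s_i/s_{i+1}$ are at most $1+1/i=1+s_i^2$. For the first ratio and $i\ge2$, this is the inequality $i^3\le(i-1)(i+1)^2$; the other cases are immediate. Since $0<s_is_{i+1}<1$, we obtain $-1<\tau_i<0$.

The cosine of the angle between $p_i$ and $-g_i$ is

$$\frac{s_i+s_{i+1}}{\sqrt{(1+s_i^2)(1+s_{i+1}^2)}}\ge s_{i+1},$$

which proves (13). Finally, $x_i\to(2,0)$, where $g=(1,0)$. ∎

The condition $\kappa<1$ in Theorem 2 is therefore sharp. The example also answers the question in [1, Remark 3] in the negative, even for convex semialgebraic functions.

## III. CURVATURE OF DEFINABLE FUNCTIONS

This section proves Lemma 1. It does not involve the algorithms, and some letters are reused.

Fix an o-minimal structure. A family of sets $A_\xi\subset R^n$, indexed by a finite-dimensional parameter $\xi$, is *definable* if $\{(\xi,x):x\in A_\xi\}$ is definable. Families of maps are treated through their graphs. "Uniformly" means with constants independent of $\xi$, which we usually suppress. We use the following published facts.

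(O1) Sets described by first-order formulas in definable data are definable. From a definable family of nonempty sets one can choose a point depending definably on the parameter. Definable functions of one variable are piecewise monotone [11, 12].

(O2) Given finitely many definable families of sets and functions, $R^n$ can be partitioned, for each parameter value, into a uniformly bounded number of cells which themselves form definable families. Each given set is a union of cells, and each given function is $C^2$ on each cell in its domain. A cell is an embedded $C^2$ submanifold. It either contains a segment parallel to the last axis or is the graph of a $C^2$ function over a cell of $R^{n-1}$ [11, 12].

(O3) A definable family of sets can be partitioned into finitely many definable families with the following property, for some constant $M$. Any two points $x,y$ of a member are joined within that member by a curve of length at most $M\|x-y\|$. This is the quasi-convex decomposition with parameters of Kurdyka and Parusiński [14, Section 1]; see also [15].

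**Lemma 2** *For every definable family of 1-Lipschitz functions $F_\xi:R^n\to R$ there is a constant $K$ such that each $F_\xi$ admits a convex $K$-Lipschitz function $V_\xi$ with $V_\xi\pm F_\xi$ convex.*

Kong and Lewis [16] note this decomposition for a semialgebraic function of one variable. They also use the Lipschitz constant of a convex correction to analyze a linear search. Lemma 2 is only a tool here. We need it in all dimensions and with a uniform constant, so we prove it in full.

**Dominated measures** Let $\mathcal C_K$ be the set of convex $K$-Lipschitz functions on $R^n$ which vanish at 0. It is convex, and compact under locally uniform convergence. Call a system $\mu=(\mu_v)_{v\in R^n}$ of nonnegative Borel measures *$K$-dominated* if some $W\in\mathcal C_K$ satisfies

$$\int\chi\,d\mu_v\le\int W\,\partial_v^2\chi\,dx\qquad\text{for all }v\text{ and all }0\le\chi\in C_c^\infty(R^n). \tag{14}$$

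Sums of dominated systems are dominated, and the constants add. By compactness, an increasing limit of $K$-dominated systems is $K$-dominated.

A measurable average of $K$-dominated systems is also $K$-dominated. Indeed, fix finitely many pairs $(\chi_j,v_j)$. The vectors $(r_j)$ such that $r_j\le\int W\partial_{v_j}^2\chi_j$ for all $j$, with some $W\in\mathcal C_K$, form a closed convex set. This set contains the vector $(\int\chi_j\,d\mu_{v_j})_j$ of each system, and hence the mean of these vectors. So any finitely many of the inequalities (14) can be satisfied for the average. By compactness, all can be satisfied at once.

Two kinds of systems are needed. For an embedded $C^1$ hypersurface $S$ with unit normal $\nu$, let $\mu_v^S$ be surface measure on $S$ weighted by $\langle\nu,v\rangle^2$. For $\|v\|=1$, the area formula for the projection of $S$ onto $v^\perp$ gives

$$\int\chi\,d\mu_v^S=\int_{v^\perp}\ \sum_{x\in S\cap(y+Rv)}\chi(x)\,|\langle\nu(x),v\rangle|\ dy. \tag{15}$$

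For a matrix $A$, put $q_A(v)=\langle(A^TA)^{1/2}v,v\rangle$. For a $C^1$ map $P$ on an open set $U$, let $\mu_v^P$ be the measure with density $q_{DP(x)}(v)$ on $U$. We shall use a formula familiar from interpolation theory:

$$q_A(v)=\frac2\pi\int_0^\infty\min_w\big(\|v-w\|^2+s^{-2}\|Aw\|^2\big)\,ds. \tag{16}$$

To check it, diagonalize $A^TA$. A singular value $\lambda$ contributes $\lambda^2/(\lambda^2+s^2)$ times the square of the corresponding coordinate of $v$ to the integrand. Formula (16) shows that $q_A\le Cq_B$ whenever $\|Aw\|\le C\|Bw\|$ for all $w$.

**Proof of Lemma 2:** We prove three statements together by induction on $n$.

- $(H_n)$: For a definable family of $C^1$ hypersurfaces $S\subset R^n$, the systems $\mu^S$ are uniformly dominated.
- $(M_n)$: For every $m$ and every definable family of $C^1$ maps $P:U\to[-1,1]^m$, with $U\subset R^n$ open, the systems $\mu^P$ are uniformly dominated.
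- $(D_n)$: Lemma 2 holds in $R^n$.

*Step 1: proof of $(H_n)$.* If $n=1$, then $S$ is a finite set of uniformly bounded size, and $W(x)=\sum_{a\in S}(|x-a|-|a|)$ suffices.

Let $n\ge2$ and write $x=(x',z)$. The $n$ relatively open sets $\{|\nu_j|>1/(2\sqrt n)\}$ cover $S$. Treating them separately and permuting coordinates, we may assume that $|\nu_n|>1/(2\sqrt n)$ on $S$.

By (O2), apart from a set of surface measure zero, $S$ is a union of a uniformly bounded number of graphs $z=\theta(x')$ over open cells, with $\|\nabla\theta\|\le2\sqrt n$. By (O3), these cells split into a uniformly bounded number of sets $E$ on which $\theta$ is $\ell$-Lipschitz, where $\ell=2\sqrt n\,M$. The graph over $E\setminus\operatorname{int}E$ has surface measure zero. So it is enough to treat the graph $S'$ over $\operatorname{int}E$.

The functions

$$\tilde\theta(x')=\inf_{y\in E}\big(\theta(y)+\ell\|x'-y\|\big)$$

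are $\ell$-Lipschitz extensions of $\theta|_E$ and form a definable family. By $(D_{n-1})$ there are uniformly Lipschitz convex functions $V$ with $V\pm\tilde\theta$ convex. Then

$$W(x',z)=|z-\tilde\theta(x')|+V(x')=\max\{z+V-\tilde\theta,\ -z+V+\tilde\theta\}$$

is convex and uniformly Lipschitz.

At a point of $S'$, the function $z-\tilde\theta$ vanishes, and its gradient is normal to $S'$ and has length at least 1. Since $V$ is convex, the derivative of $W$ along a line with unit direction $v$ jumps there by at least $2|\langle\nu,v\rangle|$. The second derivative of $W$ along the line is a nonnegative measure containing these atoms. Integrating over parallel lines and using (15), we obtain (14) for $\mu^{S'}$, with the function $W-W(0)$.

*Step 2: proof of $(M_n)$ for $m=1$.* Here $q_{DP}(v)=\langle\nabla P,v\rangle^2/\|\nabla P\|$, with value 0 where $\nabla P=0$. The sets $S_a=\{P=a,\ \nabla P\ne0\}$ form a definable family of hypersurfaces, with $a$ as an extra parameter. The coarea formula gives

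$$\mu^P=\int_{-1}^1\mu^{S_a}\,da .$$

The claim follows from $(H_n)$ by averaging. This also proves $(M_1)$ for every $m$, since in one variable $q_{DP}(v)\le\sum_j|P_j'|v^2$.

*Step 3: proof of $(M_n)$ for general $m$ and $n\ge2$.* Introduce a further parameter $R_0>0$ and let

$$E=\{x\in U:\ 0<|\partial_nP_1(x)|=\max_{j,k}|\partial_kP_j(x)|\le R_0\}.$$

It suffices to dominate the restriction of $\mu^P$ to $E$, uniformly in $R_0$ as well as $\xi$. The other positions of the largest entry are handled in the same way, after which we add the results and let $R_0\to\infty$. In this step, $C$ denotes constants depending only on $m$ and $n$.

For $x\in E$, put

$$A=DP(x),\qquad b=\nabla P_1(x),\qquad c=\partial_nP(x)/\partial_nP_1(x),\qquad \Pi(x)=I-ce_1^T .$$

Then $\|c\|\le\sqrt m$ and $\|\Pi\|\le C$. The last column of $\Pi A=A-cb^T$ vanishes, so we may write $\Pi A=(B(x),0)$. Thus, for $w=(w',w_n)$,

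$$Aw=c\,\langle b,w\rangle+B(x)w'.$$

Because $|b_n|\ge\|b\|/\sqrt n$, the linear map $w\mapsto(w',r)$, where $r=\langle b,w\rangle/\|b\|$, has an inverse of norm at most $C$. If $(v',\bar r)$ is the image of $v$, it follows that

$$\|v-w\|^2+s^{-2}\|Aw\|^2\le C\Big[(\bar r-r)^2+s^{-2}\|b\|^2r^2+\|v'-w'\|^2+s^{-2}\|B(x)w'\|^2\Big].$$

Minimize over $(w',r)$ and apply (16). This yields

$$q_{DP(x)}(v)\le C\big(q_{DP_1(x)}(v)+q_{B(x)}(v')\big). \tag{17}$$

Step 2 dominates the first term. We shall bound the second by a quantity independent of $z$.

Let $E'$ be the projection of $E$ to $R^{n-1}$, and let $N=m(n-1)$. For $x'\in E'$, the matrices $B(x',z)$ with $(x',z)\in E$ form a bounded subset of an $N$-dimensional space. There are $\zeta_1,\dots,\zeta_N$ with $(x',\zeta_k)\in E$ such that each of these matrices has the form

$$B(x',z)=\sum_{k=1}^N\alpha_kB(x',\zeta_k),\qquad|\alpha_k|\le2. \tag{18}$$

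This is Auerbach's determinant argument. Choose from the set a basis of its span whose determinant has modulus at least half the supremum, and apply Cramer's rule. Then complete the list with arbitrary members, giving them coefficient zero.

Property (18) is first-order. By (O1), the $\zeta_k$ can therefore be taken to be definable functions of $x'$ and the parameters. By (O2), they are $C^1$ on definable open sets $U'\subset E'$ with $E'\setminus U'$ null. Define

$$\tilde P:U'\to[-1,1]^{mN},\qquad\tilde P(x')=\big(P(x',\zeta_k(x'))\big)_{k=1}^N .$$

Since $\Pi\,\partial_nP=0$, the derivatives of $\zeta_k$ drop out of the chain rule:

$$\Pi(x',\zeta_k(x'))\ D\big[P(x',\zeta_k(x'))\big]=B(x',\zeta_k(x')).$$

With (18), this gives $\|B(x',z)w'\|\le C\|D\tilde P(x')w'\|$. Hence

$$q_{B(x',z)}(v')\le C\,q_{D\tilde P(x')}(v')\qquad\text{for almost every }(x',z)\in E.$$

By $(M_{n-1})$, the system $\mu^{\tilde P}$ is dominated by a convex function $\tilde W(x')$ whose Lipschitz constant is independent of $\xi$ and $R_0$. Apply (14) in $R^{n-1}$ to the test function $\int\chi(x',z)\,dz$. We get

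$$\int_E\chi\,q_{B(x)}(v')\,dx\le C\int\tilde W(x')\,\partial_v^2\chi\,dx .$$

This dominates the second term of (17), and proves $(M_n)$.

*Step 4: proof of $(D_n)$.* Apply (O2) to $F$. Let $U$ be the union of the open cells, and let $S_1,\dots,S_r$ be the cells of dimension $n-1$. On $U$, the map $P=\nabla F$ is $C^1$, takes values in $[-1,1]^n$, and satisfies $|\partial_v^2F|\le q_{DP}(v)$.

The one-sided directional derivatives $F'(x;v)$ exist by (O1), and are 1-Lipschitz in $v$. If $x\in S_j$ and $e$ is tangent to $S_j$ at $x$, then $F'(x;e)+F'(x;-e)=0$, because $F$ is Lipschitz and $F|_{S_j}$ is differentiable. Taking for $e$ the tangential part of $v$ gives

$$|F'(x;v)+F'(x;-v)|\le2|\langle\nu(x),v\rangle|. \tag{19}$$

Fix a unit vector $v$. Almost every line parallel to $v$ misses the cells of dimension below $n-1$, and meets the complement of $U$ in a null, hence finite, set. Along such a line the derivative of $F$ is bounded and piecewise monotone. Its distributional derivative therefore consists of the density $\partial_v^2F$ and finitely many jumps, which are bounded by (19).

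Integrate over these lines, and use (15), $(H_n)$ and $(M_n)$. We obtain a uniformly Lipschitz convex function $V$, independent of $v$, such that

$$\Big|\int F\,\partial_v^2\chi\,dx\Big|\le\int\chi\,d\Big(\mu_v^P+2\sum_j\mu_v^{S_j}\Big)\le\int V\,\partial_v^2\chi\,dx$$

for all test functions $\chi\ge0$. The continuous functions $V\pm F$ thus have nonnegative distributional second derivatives in every direction, and are convex. ∎

**Proof of Lemma 1:** We check the three clauses in the definition of $\mathcal T$. For clause (b), take $W=0$.

*Definable functions.* Let $f$ be definable and $C^1$. Let $\Omega'$ be the closed ball concentric with $\Omega$ whose radius is larger by 1. On $\Omega'$, let $G$ bound $\|g\|$ and let $\omega$ be the modulus of continuity of $g$. For $0<s\le1/(2G+1)$, consider the Moreau envelope

$$f_s(x)=\min_{y\in\Omega'}\Big(f(y)+\frac{\|x-y\|^2}{2s}\Big).$$

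The function $\|x\|^2/(2s)-f_s(x)$ is a supremum of affine functions, and so is convex.

If $x\in\Omega$ and $y$ attains the minimum, comparison with $y=x$ gives $\|x-y\|\le2Gs<1$. Thus $y$ is interior to $\Omega'$, and $g(y)=(x-y)/s$. This vector equals $\nabla f_s(x)$ wherever the locally Lipschitz function $f_s$ is differentiable. Hence $f-f_s$ is $\omega(2Gs)$-Lipschitz on $\Omega$.

For $b>0$, put

$$F_{s,b}(x)=\inf_{y\in\Omega}\Big(\frac{f(y)-f_s(y)}b+\|x-y\|\Big).$$

These functions are 1-Lipschitz on $R^n$ and form a definable family. Lemma 2 supplies functions $V_{s,b}$ with one Lipschitz constant $K\ge1$ for all $s$ and $b$.

Given $\eta$, take $b=\eta/(2K)$, and then take $s$ so small that $\omega(2Gs)\le b$. Then $F_{s,b}=(f-f_s)/b$ on $\Omega$, so

$$\frac{\|x\|^2}{2s}+bV_{s,b}-f=\Big(\frac{\|x\|^2}{2s}-f_s\Big)+b\,(V_{s,b}-F_{s,b})$$

is convex on $\Omega$. The function $bV_{s,b}$ is convex and $\eta/2$-Lipschitz. Repeat the construction for $-f$, and add the two quadratic terms and the two convex corrections. This proves (9). If $\omega(r)=O(r^\alpha)$, then $s$ can be taken proportional to $\eta^{1/\alpha}$, which gives the stated bound on $L$.

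*Compositions.* We adapt the composition argument for differences of convex functions [17, 18], keeping track of the small constant. Write

$$\Delta_hf(x)=f(x+h)+f(x-h)-2f(x).$$

For continuous functions, (9) is equivalent to $|\Delta_hf(x)|\le L\|h\|^2+\Delta_hW(x)$ whenever $x\pm h\in\Omega$.

Suppose that the $C^1$ functions $\Phi,F_1,\dots,F_m$ satisfy the first assertion of the lemma, and let $F=(F_1,\dots,F_m)$. Choose an open ball $\Omega_1\supset F(\Omega)$, and let $\Lambda$ be a Lipschitz constant both for $F$ on $\Omega$ and for $\Phi$ on $\Omega_1$. Adding the inequalities for the components, with $\eta=1$, gives a convex function $V$ on $\Omega$, with some Lipschitz constant $\Lambda'$, such that $\|\Delta_hF\|\le\Delta_hV$.

For any $\eta>0$ there are also constants $L,L_1$ and convex $\eta$-Lipschitz functions $W$ on $\Omega$ and $W_1$ on $\Omega_1$ with

$$\|\Delta_hF\|\le L\|h\|^2+\Delta_hW,\qquad|\Delta_k\Phi|\le L_1\|k\|^2+\Delta_kW_1 .$$

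Put $y=\frac12(F(x+h)+F(x-h))$ and $k=\frac12(F(x+h)-F(x-h))$, so that $\|k\|\le\Lambda\|h\|$. Every $\ell$-Lipschitz function $\Psi$ on $\Omega_1$ satisfies

$$|\Delta_h(\Psi\circ F)(x)-\Delta_k\Psi(y)|=2|\Psi(y)-\Psi(F(x))|\le\ell\,\|\Delta_hF(x)\|. \tag{20}$$

With $\Psi=W_1$, this gives

$$0\le\Delta_kW_1(y)\le\Delta_h(W_1\circ F+\eta V)(x).$$

In particular, $W_1\circ F+\eta V$ is convex. With $\Psi=\Phi$, (20) now gives

$$|\Delta_h(\Phi\circ F)|\le(L_1\Lambda^2+\Lambda L)\|h\|^2+\Delta_h\big(W_1\circ F+\eta V+\Lambda W\big).$$

The function in the last parentheses is convex, with Lipschitz constant at most $\eta(2\Lambda+\Lambda')$. Since $\Lambda$ and $\Lambda'$ do not depend on $\eta$, this constant can be made as small as we wish. ∎

## CONCLUSIONS

For tame objectives, a continuous gradient suffices for the global convergence of the Fletcher-Reeves algorithm, in the usual sense that $\liminf\|g_i\|=0$ along bounded runs. Neither restarts nor a safeguard on the angle are needed. The slow turning of the search directions, which is often blamed for the poor practical performance of the method, is what prevents the zigzag of Proposition 2.

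Theorem 2 has limits. It assumes bounded iterates, which Zoutendijk's argument does not need when the gradient is globally Lipschitz and $f$ is bounded below. For nonconvex functions it asserts that some accumulation point is stationary, not that all are. It makes no assertion about $C^1$ functions outside $\mathcal T$, and the rate in part (ii) is not claimed to be optimal.
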